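\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsthm,amsmath,amssymb,cite,hyperref}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the optimal quantum advantage\\ in local differential privacy at high privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Yoshida's theorem on the best utility attainable under local differential privacy (LDP) and quantum local differential privacy (QLDP) as the privacy parameter $\epsilon$ tends to zero. To second order, every utility function in the theorem is determined by the sum of the squared distances between the $n$ output states. Privacy allows each pair to contribute about $\epsilon^2$. Anticommuting Pauli matrices collect this amount from all $\binom n2$ pairs, whereas a classical mechanism does no better than collecting it from the $\lfloor n/2\rfloor\lceil n/2\rceil$ pairs of a largest cut. The argument needs no fusion frames, no Jordan decomposition, and no linear programming. It also yields the optimal Holevo information and hypothesis-testing exponents, with error terms independent of the dimension.
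\end{abstract}

\section{Introduction}\label{intro}
People who supply data for statistical analysis often have no reason to trust the party collecting it. Local differential privacy (LDP) \cite{Duchi} protects them by requiring each private value $x\in\{1,\ldots,n\}$ to be randomized, so that changing $x$ changes the probability of any report by a factor of at most $e^\epsilon$. One then looks for the most useful randomization. For a large class of utility functions, Kairouz et al.\ \cite{Kairouz} turned this search into a linear program; see \cite{NamParkLee} for further reductions under symmetry.

In quantum local differential privacy (QLDP), the report is a quantum state $\rho_x$. Yoshida and Hayashi \cite{YH} showed that nothing is gained when $n=2$. For $n\ge3$, Yoshida \cite{Y20} found a gain for a utility based on the right logarithmic derivative (RLD) Fisher information, and Nam et al.\ \cite{Nam} found gains in hypothesis testing for certain $n\le9$. Yoshida \cite[Theorem~3.1]{Y26} then determined both optimal values as $\epsilon\to+0$ for a general class of symmetric utilities. When the utility of an uninformative mechanism is zero, the quantum-to-classical ratio tends to $n(n-1)/(2\lfloor n/2\rfloor\lceil n/2\rceil)$, whichever utility is chosen.

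The proof in \cite{Y26} is the only one we know. Its classical half rests on the linear program of \cite{Kairouz}. Its quantum half rests on an existence theorem for equi-isoclinic tight fusion frames (EITFFs) \cite{Fickus} and on a spectral analysis of pairs of projections. The subsequent work of Jung et al.\ \cite{Jung} quotes the optimal exponents from \cite{Y26} and uses the same frames. We address two questions:
\begin{itemize}
\item whether the theorem can be proved without this machinery, and
\item whether the classical and quantum values can be obtained from a single argument.
\end{itemize}

\subsection{Main contributions}
We answer both questions affirmatively. We reduce both optimizations to maximizing one sum of squared distances, bound this sum directly, and attain both bounds asymptotically by one formula. The main saving comes from giving up the exact noise threshold, which does not affect the order $\epsilon^2$. With slightly more noise, privacy follows from the triangle inequality. It then suffices to have $n$ anticommuting matrices, and these can be written down. Table~\ref{T1} compares the two proofs. Beyond calculus and linear algebra, ours uses only the monotonicity and normalization of the metric named in the theorem.

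\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{T1}
\medskip
\begin{tabular}{lll}
\hline
Step & Proof in \cite{Y26} & Present proof\\
\hline
Classical upper bound & Linear program of \cite{Kairouz} & Convexity on a cube\\
Quantum upper bound & Maximality of the RLD metric & Comparison with a coin\\
Quantum mechanism & Existence of EITFFs \cite{Fickus} & $n$ Pauli strings\\
Its privacy & Jordan's lemma, Lemmas A.2--A.4, & Triangle inequality\\
 & and Proposition A.5 & \\
Lower bounds & Two separate calculations & One trace identity\\
\hline
\end{tabular}
\end{table}

We also derive the formulas of \cite{Y26} for the Holevo information and the two error exponents, and the optimality, in the general theorem, of the particular mechanisms used there. Since the optimization runs over all dimensions, Taylor remainders have to be uniform. This is used tacitly in \cite{Y26}. We state it, show by an example that it cannot be dropped, and prove uniform estimates for the three concrete utilities. The results of \cite{Y26} outside the high-privacy regime are not considered.

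Several ideas are borrowed. The Hessian calculation, the count $k(n-k)$, and the pairwise treatment of the quantum upper bound appear in \cite[Appendix~B]{Y26}; see also \cite{Y20}. Comparison with a coin is an instance of Matsumoto's reverse estimation \cite{Matsumoto}, known in metrology as classical simulation \cite{KD}, and is close in spirit to \cite{YH}. The Pauli strings are those of Jordan and Wigner \cite{JW}, and the use of anticommuting observables to beat a classical bound goes back to Tsirelson \cite{Tsirelson}. Anticommutation also underlies the frames of \cite{Fickus}. Indeed, our quantum mechanism has the same geometry as Yoshida's, although the proof never needs this fact.

\subsection{Structure of this paper}
Section~\ref{pre} fixes the setting. Section~\ref{main-res} states the results and defines the mechanisms. Section~\ref{origin} interprets the ratio, and Section~\ref{conc} concludes. Appendix~\ref{appA} contains the whole proof of the main theorem. Appendices~\ref{appB} and \ref{appC} treat the concrete utilities and the mechanisms of \cite{Y26}.

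\section{Preliminaries}\label{pre}
Fix an integer $n\ge2$, and write $[n]=\{1,\ldots,n\}$. For $\epsilon>0$, put
\[
m=\lfloor n/2\rfloor\lceil n/2\rceil=\max_{k\in\{0,\ldots,n\}}k(n-k),\qquad
\epsilon_+=e^\epsilon-1,\qquad \epsilon_-=1-e^{-\epsilon}.
\]
Both $\epsilon_+$ and $\epsilon_-$ equal $\epsilon+O(\epsilon^2)$. We write $\one_n$ for the all-ones vector, $I_d$ for the identity matrix, $\|\cdot\|$ for the operator norm, and
$\sX=\bigl[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr]$,
$\sZ=\bigl[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\bigr]$
for two of the Pauli matrices. A state is a density matrix, and a channel is a completely positive trace-preserving map. The subscript ``avg'' denotes the mean over $[n]$, as in $\rho_\avg=\frac1n\sum_x\rho_x$.

\vskip1ex
\textbf{Classical and quantum local differential privacy.}---%
A tuple $\vec\rho=(\rho_1,\ldots,\rho_n)$ of states on $\mathbb{C}^d$ is an \textit{$\epsilon$-QLDP mechanism} if $\rho_i\le e^\epsilon\rho_j$ for all $i,j\in[n]$. A conditional distribution $q=[q(y|x)]$ is identified with the diagonal states $\rho_x=\diag(q(\cdot|x))$, and is an \textit{$\epsilon$-LDP mechanism} if these satisfy the same inequalities. The states of a mechanism share their support. As in \cite{Y26}, we restrict to it and take them to have full rank.

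\vskip1ex
\textbf{Formulation of optimization problems.}---%
Let $\phi\colon(0,\infty)^n\to\mathbb{R}$ be sublinear, that is, subadditive and positively homogeneous of degree one. The classical utility is
\[
\Phi_\C(q)=\sum_y\phi\bigl(q(y|1),\ldots,q(y|n)\bigr).
\]
Let $\Phi_\Q$ be a quantum extension of $\Phi_\C$: a unitarily invariant real function of QLDP mechanisms that equals $\Phi_\C$ on diagonal ones. The optimal values are
\[
\OPT_n(\epsilon;\Phi_\C)=\sup_{q:\,\epsilon\text{-LDP}}\Phi_\C(q)
\quad\text{and}\quad
\OPT_n(\epsilon;\Phi_\Q)=\sup_{\vec\rho:\,\epsilon\text{-QLDP}}\Phi_\Q(\vec\rho),
\]
where all finite output dimensions are allowed.

\vskip1ex
\textbf{Petz monotone metrics.}---%
A normalized Petz monotone metric \cite{Petz} assigns to each full-rank state $\rho$ a positive definite quadratic form $J_\rho[V]=J_\rho[V,V]$ on traceless Hermitian matrices. We use only the two properties that give it its name.
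\begin{itemize}
\item[(J1)] \textit{Monotonicity:} $J_{\Lambda(\rho)}[\Lambda(V)]\le J_\rho[V]$ for each channel $\Lambda$ such that $\Lambda(\rho)$ has full rank.
\item[(J2)] \textit{Normalization:} $J_\rho[V]=\Tr\rho^{-1}V^2$ whenever $V$ commutes with $\rho$.
\end{itemize}

\vskip1ex
\textbf{Taylor expansions.}---%
Put $\delta\rho_x=\rho_x-\rho_\avg$. A second-order Taylor expansion of $\Phi_\Q$ around $(\rho_\avg,\ldots,\rho_\avg)$ has the form
\begin{equation}
\Phi_\Q(\vec\rho)=\phi(\one_n)+\sum_{x\in[n]}\mathcal{A}_x[\delta\rho_x]+\Phi_\Q^{(2)}(\rho_\avg;\delta\vec\rho)+R(\vec\rho),
\label{eq-taylor}
\end{equation}
where $\mathcal{A}_x$ is the $x$th partial Fr\'echet derivative at that point and $\Phi_\Q^{(2)}$ is quadratic in $\delta\vec\rho$. In \cite[Appendix~B]{Y26}, the remainder is written as $o(\max_x\|\delta\rho_x\|^2)$ and, since $\|\delta\rho_x\|=O(\epsilon)$, is treated as $o(\epsilon^2)$ inside the supremum. We ask of the remainder exactly this:
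\begin{equation}
\sup_{\vec\rho:\,\epsilon\text{-QLDP}}|R(\vec\rho)|=o(\epsilon^2).
\label{eq-rem}
\end{equation}
Remark~\ref{rem-unif} shows that an estimate at each base point separately would not suffice.

\section{Main results}\label{main-res}
\subsection{Classical and quantum optimal values}
\textbf{Main results (1).}---%
Our main purpose is to reprove the following theorem.

\begin{theorem}[Yoshida {\cite[Theorem~3.1]{Y26}}]\label{main1}
Suppose that
\begin{enumerate}
\item $\phi$ is symmetric, and is $C^2$ near $\one_n$;
\item $\beta_0:=\partial_1^2\phi(\one_n)$ is positive;
\item $\Phi_\Q$ is symmetric;
\item $\Phi_\Q$ has the Taylor expansion \eqref{eq-taylor}--\eqref{eq-rem}, and for a normalized Petz monotone metric $J$,
\[
\Phi_\Q^{(2)}(\rho_\avg;\delta\vec\rho)=\frac{\beta_0n}{2(n-1)}\sum_{x\in[n]}J_{\rho_\avg}[\delta\rho_x].
\]
\end{enumerate}
Then, as $\epsilon\to+0$,
\begin{align*}
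\OPT_n(\epsilon;\Phi_\C)&=\phi(\one_n)+\frac{\beta_0m}{2(n-1)}\epsilon^2+o(\epsilon^2),\\
\OPT_n(\epsilon;\Phi_\Q)&=\phi(\one_n)+\frac{\beta_0n}{4}\epsilon^2+o(\epsilon^2).
\end{align*}
In particular, if $\phi(\one_n)=0$ and $n\ge3$, then $\OPT_n(\epsilon;\Phi_\Q)/\OPT_n(\epsilon;\Phi_\C)\to\binom n2/m\ge3/2$.
\end{theorem}

The proof is organized around the sum of squared distances
\begin{equation}
E(\vec\rho)=\sum_{i<j}J_{\rho_\avg}[\rho_i-\rho_j]=n\sum_{x\in[n]}J_{\rho_\avg}[\delta\rho_x].
\label{eq-E}
\end{equation}
The second equality holds for any quadratic form, because $\sum_x\delta\rho_x=0$. The theorem is the combination of the next two statements.

\begin{lemma}\label{lem-red}
Under the assumptions of Theorem~\ref{main1}, both $\Phi=\Phi_\C$ and $\Phi=\Phi_\Q$ satisfy
\[
\Phi=\phi(\one_n)+\frac{\beta_0}{2(n-1)}E+o(\epsilon^2),
\]
uniformly over $\epsilon$-LDP and $\epsilon$-QLDP mechanisms, respectively.
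\end{lemma}

\begin{proposition}\label{prop-E}
For every normalized Petz monotone metric and every $\epsilon>0$,
\[
m\epsilon_-^2\le\sup_{q:\,\epsilon\text{-LDP}}E(q)\le m\epsilon_+^2
\quad\text{and}\quad
\binom n2\epsilon_-^2\le\sup_{\vec\rho:\,\epsilon\text{-QLDP}}E(\vec\rho)\le\binom n2\epsilon_+^2.
\]
\end{proposition}

\vskip1ex
\textbf{Main results (2).}---%
Let $D(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)$ be the relative entropy and $C(\rho,\sigma)=-\ln\min_{s\in[0,1]}\Tr\rho^s\sigma^{1-s}$ the Chernoff information. Given $\eta\in(0,1]$, put $\tilde\rho_x=\rho_\avg+\eta\,\delta\rho_x$. The Holevo information of a uniform input, and the asymmetric and symmetric error exponents of \cite{Nam}, are
\[
\chi(\vec\rho)=\frac1n\sum_xD(\rho_x\|\rho_\avg),\qquad
A^\eta(\vec\rho)=\min_xD(\tilde\rho_x\|\rho_\avg),\qquad
S^\eta(\vec\rho)=\min_{i\ne j}C(\tilde\rho_i,\tilde\rho_j).
\]
A subscript $\C$ or $\Q$ denotes the supremum over $\epsilon$-LDP or $\epsilon$-QLDP mechanisms.

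\begin{theorem}[cf.\ {\cite[Corollary~3.2 and Theorem~3.3]{Y26}}]\label{main2}
As $\epsilon\to+0$, up to factors $1+O(\epsilon)$,
\begin{align*}
\chi_\C&\approx\frac{m}{2n^2}\epsilon^2,&
A_\C^\eta&\approx\frac{m}{2n^2}\eta^2\epsilon^2,&
S_\C^\eta&\approx\frac{m}{4n(n-1)}\eta^2\epsilon^2,\\
\chi_\Q&\approx\frac{n-1}{4n}\epsilon^2,&
A_\Q^\eta&\approx\frac{n-1}{4n}\eta^2\epsilon^2,&
S_\Q^\eta&\approx\frac18\eta^2\epsilon^2.
\end{align*}
\end{theorem}

\begin{remark}[Uniformity of the remainder]\label{rem-unif}
Suppose that \eqref{eq-rem} is replaced by $R=o(\max_x\|\delta\rho_x\|^2)$ at each fixed base point. Our proofs of the classical formula and the quantum lower bound are unaffected, since the mechanisms below have an average state independent of $\epsilon$. The quantum upper bound, however, becomes false. For a mechanism on $\mathbb{C}^d$, let
\[
K(\vec\rho)=d^7\sum_{i<j}\|\rho_i\rho_j-\rho_j\rho_i\|^3.
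\]
This function is symmetric, unitarily invariant, and zero on diagonal mechanisms. For fixed $d$, it is $O(\max_{i,j}\|\rho_i-\rho_j\|^3)$. Hence $\chi+K$ has the same classical restriction and the same pointwise expansions as $\chi$, which satisfies the assumptions (see Appendix~\ref{appB}). Take $\rho_1=(I_2+t\sX)/2$ and $\rho_2=\cdots=\rho_n=(I_2+t\sZ)/2$, with $t>0$ small enough for $\epsilon$-QLDP. Then $K>0$. Tensoring every state with $I_k/k$ preserves privacy and multiplies $K$ by $k$. Thus $\OPT_n(\epsilon;\chi+K)=\infty$ for every $\epsilon>0$.
\end{remark}

\subsection{Optimal $\epsilon$-QLDP and $\epsilon$-LDP mechanisms}
Let $G_1,\ldots,G_n$ be Hermitian matrices on $\mathbb{C}^d$ with
\begin{equation}
\Tr G_i=\Tr G_j\quad\text{and}\quad\|G_i-G_j\|\le1\qquad(i,j\in[n]),
\label{eq-G}
\end{equation}
and define $\vec\sigma$ by
\begin{equation}
\sigma_x=\frac1d\bigl(I_d+\epsilon_-(G_x-G_\avg)\bigr).
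\label{eq-mech}
\end{equation}
We use two choices. The quantum mechanism $\vec\sigma^\Q$ has $d=2^n$ and
\begin{equation}
G_x=\frac1{\sqrt2}\,\sZ^{\otimes(x-1)}\otimes\sX\otimes I_2^{\otimes(n-x)}.
\label{eq-GQ}
\end{equation}
The classical mechanism $\vec\sigma^\C$ has one output for each subset $T\subset[n]$ of size $\lfloor n/2\rfloor$. Its matrices $G_x$ are diagonal, with
\begin{equation}
(G_x)_{TT}=1\ \text{ if }x\in T,\qquad (G_x)_{TT}=0\ \text{ otherwise}.
\label{eq-GC}
\end{equation}
This is subset selection \cite{Wang,Ye} with slightly more noise.

\vskip1ex
\textbf{Main results (3).}---%
The proofs show that $\vec\sigma^\C$ and $\vec\sigma^\Q$ attain all the asymptotic values in Theorems~\ref{main1} and \ref{main2}. Lemma~\ref{lem-red} also gives a quick check of the mechanisms chosen in \cite{Y26}, whose definitions are recalled in Appendix~\ref{appC}.

\begin{theorem}[{\cite[Theorems~3.8 and 3.12]{Y26}}]\label{main3}
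The binary mechanism $b^*$ and the isoclinic mechanism $\vec\sigma^*$ attain the classical and quantum values in Theorem~\ref{main1}, respectively, up to $o(\epsilon^2)$.
\end{theorem}

\begin{remark}
For $n\ge3$, two inputs of $b^*$ have the same output distribution, so $S^\eta(b^*)=0$. The first formula of \cite[Theorem~3.14]{Y26} therefore needs another mechanism, such as $\vec\sigma^\C$. The optimal value $S_\C^\eta$ stated there is correct.
\end{remark}

\section{Structural origin of quantum advantage}\label{origin}
The ratio $\binom n2/m$ is the number of edges of the complete graph on $[n]$ divided by the size of its largest cut. For a mechanism \eqref{eq-mech}, the edge $\{i,j\}$ contributes most to $E$ when $(G_i-G_j)^2=I_d$. If the $G_x$ commute, each joint eigenvector places $n$ numbers in an interval of length one. The best arrangement puts them at the two ends, and then only the edges of a cut contribute. Anticommuting matrices behave instead like orthogonal vectors: the norm of a real linear combination is proportional to the Euclidean length of its coefficient vector. All $n$ points can therefore be at distance one from each other.

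\section{Conclusion and future work}\label{conc}
We have derived Yoshida's high-privacy theorem from an elementary extremal problem for pairwise distances. For the sake of a short verification, $\vec\sigma^\Q$ uses $n$ qubits, about twice as many as the smallest $\vec\sigma^*$. The least dimension of an asymptotically optimal mechanism is asked for in \cite[Section~6]{Y26}. Studying near-equality in Proposition~\ref{prop-E} may be a way to approach this question.

\appendix
\section*{Appendices}
\section{Proof of Theorem~\ref{main1}}\label{appA}
Let $\vec\rho$ be $\epsilon$-QLDP, and call any convex combination of $\rho_1,\ldots,\rho_n$ a \textit{mixture}. Any two mixtures satisfy $\rho'\le e^\epsilon\rho$. Hence, for all $i,j\in[n]$ and every mixture $\rho$,
\begin{equation}
\rho_i-\rho_j\le(1-e^{-\epsilon})\rho_i\le\epsilon_+\rho.
\label{eq-key}
\end{equation}
For an $\epsilon$-LDP mechanism $q$, put $p(y)=\frac1n\sum_xq(y|x)$ and $\mathbf{z}^y=(q(y|x)/p(y))_{x\in[n]}$. The coordinates of $\mathbf{z}^y$ have mean one, and by \eqref{eq-key} they differ from each other by at most $\epsilon_+$. Homogeneity of $\phi$ and (J2) give
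\begin{equation}
\Phi_\C(q)=\sum_yp(y)\phi(\mathbf{z}^y),\qquad
E(q)=\sum_yp(y)h(\mathbf{z}^y),\qquad
h(\mathbf{z}):=\sum_{i<j}(z_i-z_j)^2.
\label{eq-cl}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem-red}]
By symmetry of $\Phi_\Q$, the derivatives $\mathcal{A}_x$ coincide. Since $\sum_x\delta\rho_x=0$, the linear term of \eqref{eq-taylor} vanishes, and the claim for $\Phi_\Q$ is assumption~4 rewritten by \eqref{eq-E}.

By symmetry of $\phi$, its gradient at $\one_n$ is a multiple of $\one_n$, and its Hessian there has diagonal entries $\beta_0$ and a common off-diagonal entry $\beta_1$. Since $\phi(t\one_n)$ is linear in $t$, we have $\beta_0+(n-1)\beta_1=0$. If $\mathbf{z}$ has mean one, then $\mathbf{v}=\mathbf{z}-\one_n$ is orthogonal to $\one_n$ and $h(\mathbf{z})=n|\mathbf{v}|^2$. Taylor's theorem gives
\[
\phi(\mathbf{z})-\phi(\one_n)=\frac{\beta_0-\beta_1}{2}|\mathbf{v}|^2+o(|\mathbf{v}|^2)
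=\frac{\beta_0}{2(n-1)}h(\mathbf{z})+o(|\mathbf{v}|^2).
\]
Insert this in \eqref{eq-cl}. The error is uniformly $o(\epsilon^2)$, because $|\mathbf{z}^y-\one_n|^2\le n\epsilon_+^2$ and $\sum_yp(y)=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-E}]
\textbf{Classical upper bound.}
Each $\mathbf{z}^y$ lies in a cube $[t,t+\epsilon_+]^n$. The convex function $h$ is largest at a vertex of this cube, where it equals $k(n-k)\epsilon_+^2$ for some integer $k$. Thus $E(q)\le m\epsilon_+^2$ by \eqref{eq-cl}.

\textbf{Quantum upper bound.}
Fix $i\ne j$ and a mixture $\rho$. By \eqref{eq-key}, both matrices $\tau_\pm=\rho\pm(\rho_i-\rho_j)/\epsilon_+$ are states. The channel $\Lambda(M)=M_{11}\tau_++M_{22}\tau_-$ on $2\times2$ matrices satisfies
\begin{equation}
\Lambda(I_2/2)=\rho\quad\text{and}\quad\Lambda(\epsilon_+\sZ/2)=\rho_i-\rho_j.
\label{eq-coin}
\end{equation}
By (J1) and (J2), $J_\rho[\rho_i-\rho_j]\le J_{I_2/2}[\epsilon_+\sZ/2]=\epsilon_+^2$. Take $\rho=\rho_\avg$ and sum over the $\binom n2$ pairs.

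\textbf{Lower bounds.}
Assume \eqref{eq-G}. Then $\Tr\sigma_x=1$, and $\|G_x-G_\avg\|\le1$ by the triangle inequality. Therefore
\[
\sigma_j\ge\frac{1-\epsilon_-}{d}I_d=\frac{e^{-\epsilon}}{d}I_d
\quad\text{and}\quad
\sigma_i-\sigma_j\le\frac{\epsilon_-}{d}I_d\le\epsilon_-e^\epsilon\sigma_j=(e^\epsilon-1)\sigma_j,
\]
so $\vec\sigma$ is $\epsilon$-QLDP. Since $\sigma_\avg=I_d/d$, property (J2) gives
\[
E(\vec\sigma)=\frac{\epsilon_-^2}{d}\Tr\sum_{i<j}(G_i-G_j)^2.
\]
The matrices \eqref{eq-GQ} are traceless and square to $I_d/2$. They anticommute, because $\sX\sZ=-\sZ\sX$. Hence $(G_i-G_j)^2=I_d$ for $i\ne j$, which gives \eqref{eq-G} and $E(\vec\sigma^\Q)=\binom n2\epsilon_-^2$. The diagonal matrices \eqref{eq-GC} have entries in $\{0,1\}$ and equal traces, so they also satisfy \eqref{eq-G}. Each $T$ separates exactly $m$ pairs. Hence $\sum_{i<j}(G_i-G_j)^2=mI_d$ and $E(\vec\sigma^\C)=m\epsilon_-^2$.
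\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}]
Take suprema in Lemma~\ref{lem-red}, using $\beta_0>0$, and insert Proposition~\ref{prop-E} with $\epsilon_\pm^2=\epsilon^2+O(\epsilon^3)$. This gives both expansions. Finally, $\binom n2/m=2-1/\lceil n/2\rceil\ge3/2$ for $n\ge3$.
\end{proof}

\section{Proof of Theorem~\ref{main2}}\label{appB}
In this appendix, $u\approx v$ means $u=(1+O(\epsilon))v$ with a constant independent of the mechanism, its dimension, and $\eta$. For both \eqref{eq-GQ} and \eqref{eq-GC}, $\Tr G_iG_j$ depends only on whether $i=j$. Consequently:
\begin{equation}
\text{for $\vec\sigma^\C$ and $\vec\sigma^\Q$, each of the two sums in \eqref{eq-E} has equal terms.}
\label{eq-equal}
\end{equation}

\begin{proof}[Proof for $\chi$ and $A^\eta$]
We use a standard comparison (cf.\ \cite[Section~2]{GR}). Let $J$ be the Bogoliubov--Kubo--Mori metric
\[
J_\rho[V]=\int_0^\infty\Tr V(\rho+sI_d)^{-1}V(\rho+sI_d)^{-1}\,\mathrm{d}s,
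\]
which is a normalized Petz monotone metric \cite{Petz}. The integral makes sense for every positive definite $\rho$, and $J_{c\rho}=J_\rho/c$ for $c>0$. It decreases as $\rho$ increases, because inversion reverses the matrix order and $\Tr VAVA\le\Tr VAVB\le\Tr VBVB$ for $0\le A\le B$. Hence $e^{-\epsilon}J_{\rho_\avg}\le J_\rho\le e^\epsilon J_{\rho_\avg}$ for every mixture $\rho$.

The function $g(t)=D(\rho_\avg+t\,\delta\rho_x\|\rho_\avg)$ on $[0,1]$ has $g(0)=g'(0)=0$. Differentiating the matrix logarithm gives $g''(t)=J_{\rho_\avg+t\delta\rho_x}[\delta\rho_x]$. Thus
\[
D(\tilde\rho_x\|\rho_\avg)=\int_0^\eta(\eta-t)g''(t)\,\mathrm{d}t\approx\frac{\eta^2}{2}J_{\rho_\avg}[\delta\rho_x].
\]
The mean of the right-hand side over $x$ is $\eta^2E/(2n^2)$. For $\eta=1$, this says $\chi\approx E/(2n^2)$, and Proposition~\ref{prop-E} gives $\chi_\C$ and $\chi_\Q$. It also verifies assumption~4 for $\chi$, where $\beta_0=(n-1)/n^2$, with a remainder that is uniformly $O(\epsilon^3)$. For $A^\eta$, the upper bounds follow because a minimum is at most the mean, and the lower bounds follow from \eqref{eq-equal}.
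\end{proof}

\begin{proof}[Proof for $S^\eta$]
\textbf{Classical case.}
Fix $i\ne j$, regard $\tilde\rho_i,\tilde\rho_j$ as probability vectors, and put $w=\tilde\rho_i/\tilde\rho_j-1$ entrywise. Since $e^{-\epsilon}\le1+w\le e^\epsilon$, Taylor's theorem gives $1+sw-(1+w)^s\approx s(1-s)w^2/2$, uniformly in $s\in[0,1]$. Summing against $\tilde\rho_j$ and using $\tilde\rho_j\approx\rho_\avg$ entrywise, we get
\[
1-\Tr\tilde\rho_i^{\,s}\tilde\rho_j^{\,1-s}\approx\frac{s(1-s)}{2}\eta^2J_{\rho_\avg}[\rho_i-\rho_j]=O(\epsilon^2).
\]
Maximizing over $s$ and taking the logarithm yields $C(\tilde\rho_i,\tilde\rho_j)\approx\eta^2J_{\rho_\avg}[\rho_i-\rho_j]/8$. The mean of the right-hand side over pairs is $\eta^2E/(4n(n-1))$. Now Proposition~\ref{prop-E} and \eqref{eq-equal} give $S_\C^\eta$ as before.

\textbf{Quantum case.}
We use the fact that $C$ does not increase when a channel is applied to both arguments \cite{Audenaert}. For $|u|<1$, let $\kappa_u=(I_2+u\sZ)/2$. By the AM--GM inequality, $\Tr\kappa_u^s\kappa_{-u}^{1-s}\ge\sqrt{1-u^2}$, with equality at $s=1/2$. Thus $C(\kappa_u,\kappa_{-u})=-\frac12\ln(1-u^2)$.

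Assume $\epsilon_+<2$. For any $\epsilon$-QLDP mechanism, the channel \eqref{eq-coin} with $\rho=(\tilde\rho_i+\tilde\rho_j)/2$ sends $\kappa_{\pm\eta\epsilon_+/2}$ to $\tilde\rho_i$ and $\tilde\rho_j$. For $\vec\sigma^\Q$, the observable $G_i-G_j$ has eigenvalues $\pm1$. Since $\Tr G_xG_{x'}=(d/2)\delta_{x,x'}$, its means in $\tilde\sigma_i$ and $\tilde\sigma_j$ are $\pm\eta\epsilon_-/2$. Measuring it therefore sends these two states to $\kappa_{\pm\eta\epsilon_-/2}$. It follows that
\[
-\frac12\ln\Bigl(1-\frac{\eta^2\epsilon_-^2}{4}\Bigr)\le S^\eta(\vec\sigma^\Q)\le S_\Q^\eta\le-\frac12\ln\Bigl(1-\frac{\eta^2\epsilon_+^2}{4}\Bigr).
\]
Both ends are $\approx\eta^2\epsilon^2/8$.
\end{proof}

\section{Proof of Theorem~\ref{main3}}\label{appC}
By Lemma~\ref{lem-red}, it is enough to check privacy and evaluate $E$.

\textbf{Binary mechanism.}
The mechanism $b^*$ \cite{Kairouz} has two outputs. The first has probability $e^\epsilon/(e^\epsilon+1)$ if $x\le\lfloor n/2\rfloor$, and $1/(e^\epsilon+1)$ otherwise. It is plainly $\epsilon$-LDP. Since $p(1),p(2)\to1/2$, formula \eqref{eq-cl} gives
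\[
E(b^*)=m\tanh^2(\epsilon/2)\bigl(p(1)^{-1}+p(2)^{-1}\bigr)=m\epsilon^2+o(\epsilon^2).
\]

\textbf{Isoclinic mechanism.}
Let $d=2r$ and $c=(n-2)/(2n-2)$. The mechanism $\vec\sigma^*$ is defined from any rank-$r$ orthogonal projections $P_x$ on $\mathbb{C}^d$ with $\sum_xP_x=(n/2)I_d$ and $P_iP_jP_i=cP_i$ for $i\ne j$. With $\Gamma_x=2P_x-I_d$, it reads
\[
\sigma_x^*=\frac{I_d+\nu\Gamma_x}{d},\qquad \nu=\Bigl(1+\frac{4e^\epsilon(1-c)}{\epsilon_+^2}\Bigr)^{-1/2}.
\]
Let $i\ne j$. Expanding gives $(P_i-P_j)^2P_i=(1-c)P_i$, and likewise for $P_j$. Since $c<1$, the two ranges meet only in $0$, so they span $\mathbb{C}^d$. Hence $(\Gamma_i-\Gamma_j)^2=4(1-c)I_d$. Together with $\Gamma_x^2=I_d$, this gives
\[
(e^\epsilon\Gamma_j-\Gamma_i)^2=\epsilon_+^2I_d+e^\epsilon(\Gamma_i-\Gamma_j)^2=(\epsilon_+/\nu)^2I_d.
\]
Thus $d(e^\epsilon\sigma_j^*-\sigma_i^*)=\epsilon_+I_d+\nu(e^\epsilon\Gamma_j-\Gamma_i)\ge0$, which is privacy. Finally, $\sigma_\avg^*=I_d/d$ and (J2) give $E(\vec\sigma^*)=\binom n2\cdot4(1-c)\nu^2=\binom n2\epsilon^2+o(\epsilon^2)$.\qed

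\end{document}
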